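# Exact Thresholds for Safe Experience Selection in Transfer Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The REPAINT algorithm trains a student on its own rollouts and on the teacher transitions whose estimated advantage reaches a threshold $\zeta$. We ask for which $\zeta$ no teacher can mislead the student, and answer exactly for tabular episodic tasks. Define the *luck* of an action as the amount by which its best possible $\lambda$-return exceeds its optimal value. With exploring starts, if $\zeta$ exceeds the luck of every suboptimal action, the student converges almost surely to the optimal value under every teacher, including an adaptive adversary. Below that level, a fixed deterministic teacher can trap it forever. If $\zeta$ exceeds the luck of all actions, exploring starts are unnecessary and transfer stops by itself in finite time. This second threshold is also exact. The results cover sampled updates, clipping, kickstarting and a critic learned on the actor's time scale. A small change to the filter makes every positive threshold safe.

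## 1. Introduction

Transfer in reinforcement learning (RL) should do no lasting harm when the source task turns out to be unrelated to the target. REPAINT (Tao et al., 2021) pursues this by advantage-based experience selection. It runs the teacher in the target task, scores each transition with the student's critic, and discards those scoring below $\zeta$.

The convergence analysis of Tao et al. omits this filter. They observe that it biases the update, suggest ending transfer early by hand, and leave the choice of $\zeta$ to tuning. The bias has several sources. The estimate follows the teacher's later actions without correction, the filter favors lucky outcomes, and the critic can be badly wrong at states the student seldom visits.

In this work, we determine which thresholds protect the student from every teacher. Our contributions are as follows. (1) We give each episodic task two numbers $\zeta_{\rm safe}\le\zeta_{\rm off}$, computed by one backward recursion. (2) We prove that the first is the exact threshold for convergence to optimality under all teachers with exploring starts. The second is the exact threshold for convergence together with automatic termination of transfer, for all start distributions. (3) We give a filter that needs no knowledge of these numbers. (4) We show that the ranking and absolute-value rules tested by Tao et al. are unsafe even in deterministic tasks, and we describe what changes when states can be revisited.

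## 2. Related Work: Learning from Selected Experience

Advantage filters appear in self-imitation learning (Oh et al., 2018) and the Q-filter (Nair et al., 2018). Tang (2020) bounds the fixed-point bias of related value operators, which filter expected returns. Czarnecki et al. (2019) gate distillation with the teacher's critic so that the student ends at least as strong as the teacher. Sabbaghi et al. (2026) prove that an exact advantage-weighted distillation step improves the return. Arnal et al. (2025) find a phase transition in the baseline of off-policy REINFORCE for bandits. None of these gives global optimality under a filter applied to noisy estimates from an arbitrary teacher.

It is known that imitating good outcomes confuses luck with skill (Paster et al., 2022; Yang et al., 2023). Pan and Schölkopf (2024) split the return into these two parts, and our modified filter uses their idea. What is new here is the exact margin at which luck stops being harmful.

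For softmax policy gradient without a teacher, global convergence is known with exact gradients (Agarwal et al., 2021), with off-policy state weights (Laroche and Tachet des Combes, 2021), and with sampled gradients in bandits and finite-horizon tasks (Mei et al., 2023; Robertson et al., 2025). From this work we take the conservation of the sum of logits and the plan of showing that every action is explored. Our update also contains an adversarial term, which can outweigh the student's own gradient by an unbounded factor. Our treatment of it resembles the iterated elimination of dominated strategies in evolutionary games (Samuelson and Zhang, 1992).

## 3. Background: Tabular REPAINT

A task has finitely many states and actions, a kernel $P$, rewards $r(s,a,s')$ and a discount $\gamma\in(0,1]$. Values vanish at terminal states, and "state" otherwise means nonterminal state. A *path* $\tau=(s_0,a_0,\dots,s_n)$ is a sequence of positive-probability transitions that ends at a terminal state.

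Except in Section 6.3, the task is *episodic*: no path repeats a state. Every finite-horizon task is episodic once the step index is included in the state. The *height* of a state is the length of the longest path from it, and $H$ is the largest height. We discard states that cannot be reached from the start distribution $d_0$. *Exploring starts* means that $d_0$ has full support.

Given a critic $V$ and $\lambda\in[0,1]$, the $\lambda$-return and the generalized advantage estimate (Schulman et al., 2016) are

$$G(\tau;V)=r_0+\gamma\big[(1-\lambda)V(s_1)+\lambda G(\tau_{1:};V)\big],\qquad \hat A(\tau;V)=G(\tau;V)-V(s_0),$$

with $G=0$ on a path of length zero. By induction,

$$|G(\tau;V)-G(\tau;V')|\le\max_{t\ge1}|V(s_t)-V'(s_t)|.\tag{1}$$

The student's policy is $\pi_k(s)=\mathrm{softmax}(\theta_k(s))$. Iteration $k$ draws one episode from $\pi_k$ and one from the teacher $\mu$, both starting from $d_0$. Let $I_k(s)$ indicate that the student visits $s$. Let $a_k(s)$ be its action there and $\hat A_k(s)$ its advantage estimate under the critic $V_k$. With $e_a$ the unit vector of action $a$, the updates are

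$$V_{k+1}(s)=V_k(s)+\kappa\eta_kI_k(s)\hat A_k(s),\tag{2}$$

$$\begin{aligned}\theta_{k+1}(s)=\theta_k(s)&+\eta_kI_k(s)\big[\hat A_k(s)(e_{a_k(s)}-\pi_k(s))+\beta_k(\mu(s)-\pi_k(s))\big]\\&+\eta_k\sum_ac_k(s,a)(e_a-\pi_k(s)).\end{aligned}\tag{3}$$

The $\beta_k$ term is kickstarting (Schmitt et al., 2018), and the last term is instance transfer. If the teacher's episode contains $(s,a)$, with advantage estimate $\hat A'$ under $V_k$, then

$$c_k(s,a)=\alpha\rho\hat A'\,\mathbf 1\{\hat A'\ge\zeta\}\,\mathbf 1\{\rho<1+\epsilon\},\qquad\rho=\frac{\pi_k(a|s)}{\mu(a|s)}.\tag{4}$$

Otherwise $c_k(s,a)=0$. Here $\zeta\ge0$, $\alpha>0$ is the relative weight of instance transfer, and $\epsilon>0$ is the clipping parameter. This is Algorithm 1 of Tao et al. with tables in place of networks and gradients summed over an episode.

Throughout, $\kappa>0$, $\eta_k>0$ and $\beta_k\ge0$ are deterministic and satisfy

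$$\kappa\eta_k\le1,\qquad\sum\eta_k=\infty,\qquad\sum\eta_k^2<\infty,\qquad\sum\eta_k\beta_k<\infty.$$

The last condition holds for their geometric schedule of $\beta_k$.

## 4. Luck and Adversarial Teachers

### 4.1 Two Thresholds

Let $B(s,a)$ be the maximum of $G(\tau;V^*)$ over paths that begin with $(s,a)$. It satisfies

$$B(s,a)=\max_{s':P(s'|s,a)>0}\Big[r(s,a,s')+\gamma(1-\lambda)V^*(s')+\gamma\lambda\max_{a'}B(s',a')\Big],$$

where the inner maximum is zero at terminal states. Define the *luck* $\ell(s,a)=B(s,a)-Q^*(s,a)$, and set

$$\zeta_{\rm safe}=\max_{(s,a):\,Q^*(s,a)<V^*(s)}\ell(s,a),\qquad\zeta_{\rm off}=\max_{s,a}\ell(s,a).$$

An empty maximum is zero. If $r(s,a,s')+\gamma V^*(s')-Q^*(s,a)\le\sigma$ on every possible transition, induction on height gives

$$0\le\ell(s,a)\le\sigma\sum_{t<H}(\gamma\lambda)^t.$$

In particular, both thresholds are zero in deterministic tasks.

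For example, let one action pay $1$ surely and another pay $3$ or $0$. If the second pays with probability $1/4$, both thresholds are $9/4$. If it pays with probability $1/2$, then $\zeta_{\rm safe}=0$ and $\zeta_{\rm off}=3/2$.

### 4.2 Adversarial Teachers

An *adversarial teacher* sees the whole history, including the student's current episode. It then chooses the kickstarting target and the weights $c_k(s,a)\in[0,c_{\max}]$ in (3), where $c_{\max}$ is any constant. The only constraint is

$$c_k(s,a)>0\ \Longrightarrow\ \hat A(\tau;V_k)\ge\zeta\ \text{ for some path $\tau$ beginning with }(s,a).\tag{5}$$

The critic stays bounded (Appendix A), so (4) is a special case. The definition also covers several teachers, replayed or cherry-picked demonstrations, and averaging over the retained samples.

## 5. Theoretical Analysis

The proofs are in Appendices A–C.

### 5.1 Convergence Results

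**Theorem 1.** *Suppose that either*

*(a) $d_0$ has full support and $\zeta>\zeta_{\rm safe}$, or*

*(b) $d_0$ is arbitrary and $\zeta>\zeta_{\rm off}$.*

*Then for every initialization and every adversarial teacher, almost surely $V^{\pi_k}(s)\to V^*(s)$ and $V_k(s)\to V^*(s)$ at every state. In case (b), almost surely no path passes the filter after some finite time.*

Optimal actions need not be unique, and the critic is not assumed to be accurate.

The filter does admit suboptimal actions during learning, so the proof eliminates them in order. Once the later states are solved, the critic cannot stay below the value of the worst surviving action. That action then fails the filter and loses its probability, which exposes the next one. In case (b), a potential argument also shows that the teacher cannot cut off exploration.

Neither threshold can be lowered, even for ordinary teachers.

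**Theorem 2.** *Let $d_0$ have full support, and use the weights (4).*

*(a) If $0\le\zeta<\zeta_{\rm safe}$, there are a deterministic stationary teacher, a state $s$ and constants $\alpha_0,\Delta>0$ with the following property. For all $\alpha\ge\alpha_0$ and $\delta>0$, some initialization gives*

$$\Pr\big[V^{\pi_k}(s)\le V^*(s)-\Delta/2\ \text{ for all }k\big]\ge1-\delta.$$

*(b) If $0\le\zeta<\zeta_{\rm off}$, the conclusion of Theorem 1(b) fails with positive probability for some deterministic stationary teacher, weight $\alpha$ and initialization.*

Theorem 2 applies to every episodic task, so the thresholds are exact task by task.

### 5.2 A Filter That Needs No Tuning

The thresholds depend on the unknown task, but this dependence can be removed. Suppose the teacher chooses actions in any way it likes while the environment draws the outcomes. Let $\hat P_k(\cdot|s,a)$ be the empirical law of all outcomes observed so far at $(s,a)$, by either agent. Score an observed path by

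$$\bar A_k(\tau)=\sum_t(\gamma\lambda)^t\Big(\sum_{s'}\hat P_k(s'|s_t,a_t)\big[r(s_t,a_t,s')+\gamma V_k(s')\big]-V_k(s_t)\Big).$$

In deterministic tasks this equals REPAINT's score.

**Corollary 3.** *If $\bar A_k$ replaces the advantage estimate in (4) or (5), the conclusion of Theorem 1(b) holds for every episodic task, every $d_0$ and every $\zeta>0$.*

## 6. Examples and Comparisons

We address three questions. (1) Is a teacher still useful at a safe threshold? (2) Are other selection rules safe? (3) What happens when states can be revisited?

### 6.1 A Useful Teacher at a Safe Threshold

Take a deterministic chain of $H$ states, started at the first, with actions *continue* and *quit*. Completing the chain pays $1$, and nothing else pays. Set $\gamma=\lambda=1$, $\zeta=1/2$, $\beta_k=0$, and initialize both tables at zero. Without a teacher, the first reward takes $2^H$ episodes in expectation.

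Now let the teacher always continue. Until the student's first reward, every teacher sample has $\hat A'=1$. At each state, the odds of continuing then grow by at least $2\alpha\eta_k\pi_k(\text{continue})^2\ge\alpha\eta_k/2$ per iteration. Once $\sum_{j<k}\eta_j\ge2H/\alpha$, each further attempt at a first reward succeeds with probability at least $(1+1/H)^{-H}\ge1/e$. For $\eta_k\propto(k+1)^{-2/3}$, this takes $O(H^3)$ episodes.

### 6.2 Other Selection Rules

Tao et al. also test the rule $|\hat A'|>\zeta$ and a rule that keeps the top-ranked samples. They recommend the latter as an alternative to a threshold. Both rules can retain a sample with $\hat A'<0$, for which the clipped objective gives $c_k=\alpha\rho\hat A'\mathbf 1\{\rho>1-\epsilon\}$.

**Proposition 4.** *Let $0<\gamma\lambda<1$, $\alpha>0$ and $\zeta\ge0$. There are a deterministic two-step task and a deterministic teacher such that, from any initialization, the student converges to the optimal value with probability zero under each of these rules: keep the top-ranked sample, keep the samples with $|\hat A'|>\zeta$, or keep all samples.*

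On the same task, Theorem 1 makes the one-sided rule safe for every $\zeta>0$.

### 6.3 Tasks with Cycles

Here we consider only the mean update, with an exact critic, a stationary teacher and $\gamma<1$. It moves $\theta(s,a)$ by $\pi(a|s)\big(\Gamma(s,a)-\sum_b\pi(b|s)\Gamma(s,b)\big)$, where

$$\Gamma(s,a)=d^\pi(s)A^\pi(s,a)+\alpha d^\mu(s)f(s,a)\mathbf 1\{\rho<1+\epsilon\}.$$

We assume the visitation weights $d^\pi,d^\mu$ are positive and finite. The function $f(s,a)$ is $\mathbb E_\mu[\hat A'\mathbf 1\{\hat A'\ge\zeta\}\mid s,a]$ when $\mu(a|s)>0$, and zero otherwise. Call $\pi$ an *equilibrium* if it plays only maximizers of $\Gamma(s,\cdot)$. Let $\bar\sigma$ be the supremum of $r(s,a,s')+\gamma V^\pi(s')-Q^\pi(s,a)$ over policies and possible transitions.

**Proposition 5.** *(a) If the clipping indicator is removed and $\zeta>\bar\sigma/(1-\gamma\lambda)$, the equilibria are exactly the optimal policies, for every teacher and every $\alpha$.*

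*(b) With clipping and $0\le\zeta<\gamma\lambda$, there is a deterministic one-state task of optimal value $1$ in which a suitable teacher and $\alpha$ make a policy of arbitrarily small value locally attracting.*

Both propositions are proved in Appendix D.

## 7. Summary and Future Work

With exploring starts, the selection threshold divides REPAINT on an episodic task into three regimes.

| Threshold | Optimal under every teacher? | Transfer |
|---|---|---|
| $\zeta<\zeta_{\rm safe}$ | No | Can trap the student |
| $\zeta_{\rm safe}<\zeta<\zeta_{\rm off}$ | Yes | Can continue forever |
| $\zeta>\zeta_{\rm off}$ | Yes, for any $d_0$ | Stops in finite time |

The theorems are asymptotic and tabular, and they do not treat equality at a threshold. For a given $d_0$ without full support, we show only that thresholds above $\zeta_{\rm off}$ are safe. For tasks with cycles, Proposition 5(a) identifies the equilibria but leaves convergence open.

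## A. Preliminaries

Update (2) replaces $V_k(s)$ by a convex combination of itself and a $\lambda$-return, which involves only states of smaller height. By induction, the critic and all advantage estimates are bounded by a constant that depends only on the task and $V_0$. We write $C$ for finite constants independent of $k$.

Update (3) preserves $\sum_a\theta_k(s,a)$, and we normalize this sum to zero. Hence

$$Z_k(s):=\sum_ae^{\theta_k(s,a)}\ge1,\qquad\pi_k(a|s)\le e^{\theta_k(s,a)}.\tag{6}$$

Let $w_k(s)$ be the probability that $\pi_k$ visits $s$. Let $\tilde Q_k(s,a)$ be the mean of $G(\tau;V_k)$ when $\pi_k$ is followed after $(s,a)$, and put $\tilde V_k(s)=\sum_a\pi_k(a|s)\tilde Q_k(s,a)$. Then

$$\tilde Q_k(s,a)=\sum_{s'}P(s'|s,a)\big[r(s,a,s')+\gamma(1-\lambda)V_k(s')+\gamma\lambda\tilde V_k(s')\big].\tag{7}$$

Fix $s$ and drop it from the notation. Put

$$v_k=V_k(s),\qquad h_k=\eta_kw_k(s),\qquad m_k(a)=\eta_kc_k(s,a),\qquad m_k=\sum_am_k(a).$$

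Taking the conditional mean of the student's terms only, we obtain

$$v_{k+1}-v_k=\kappa h_k(\tilde V_k-v_k)+\xi'_k,\tag{8}$$

$$\theta_{k+1}(a)-\theta_k(a)=h_k\pi_k(a)(\tilde Q_k(a)-\tilde V_k)+m_k(a)-m_k\pi_k(a)+\xi_k(a).\tag{9}$$

Here $\xi'_k$ is a martingale difference bounded by $C\eta_k$. The term $\xi_k(a)$ is another such difference plus the absolutely summable kickstarting term. By $L^2$ martingale convergence, all the series $\sum_k\xi'_k$ and $\sum_k\xi_k(a)$ converge almost surely.

**Lemma 6.** *Let $v_{k+1}=v_k+z_k(u_k-v_k)+\xi_k$ with $z_k\in[0,1]$. For $n>j$, the value $v_n$ is a convex combination of $v_j,u_j,\dots,u_{n-1}$, plus an error of size at most $\max_{j\le i<n}|\sum_{l=i}^{n-1}\xi_l|$. The weight of $v_j$ is at most $\exp(-\sum_{l=j}^{n-1}z_l)$.*

*In particular, if $(u_k)$ is bounded, $\sum z_k=\infty$ and $\sum\xi_k$ converges, then*

$$\liminf u_k\le\liminf v_k\le\limsup v_k\le\limsup u_k.$$

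*Proof.* Put $W_i=\prod_{l=i}^{n-1}(1-z_l)$. Unrolling gives

$$v_n=W_jv_j+\sum_{i=j}^{n-1}(W_{i+1}-W_i)u_i+\sum_{i=j}^{n-1}W_{i+1}\xi_i.$$

The $W_i$ are nonnegative and nondecreasing, with $W_n=1$, so summation by parts bounds the last sum as stated. For the final claim, let $n\to\infty$ and then $j\to\infty$. ∎

## B. Convergence Above the Thresholds

### B.1 Proof of Theorem 1

Work on the event where all the series above converge. The rest of the argument is deterministic.

Call a state $x$ *trained* if $\sum_k\eta_kw_k(x)=\infty$. Call it *solved* if $V_k(x)\to V^*(x)$ and the probability of every suboptimal action at $x$ tends to zero. We prove the following by induction on height.

> **Claim.** If $s$ is trained, then $s$ and all states reachable from it are solved.

Fix a trained state $s$, so that $\sum h_k=\infty$, and write $q(a)=Q^*(s,a)$.

**Step 1: explored actions.** In case (a), let $E$ contain all actions at $s$. In case (b), let

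$$E=\Big\{a:\sum_kh_k\pi_k(a)=\infty\Big\}.$$

Let $U$ be the complement of $E$, and put $p_k=\sum_{u\in U}\pi_k(u)$. In both cases $E\ne\emptyset$ and

$$\sum_kh_kp_k<\infty.\tag{10}$$

Every nonterminal successor $s'$ of an action $a\in E$ is trained. In case (a) this follows from $w_k(s')\ge d_0(s')$. In case (b) it follows from $w_k(s')\ge w_k(s)\pi_k(a)P(s'|s,a)$.

By the induction hypothesis, all states reachable after $a$ are solved. Hence (7) gives $\tilde Q_k(a)\to q(a)$. By (1), every path beginning with $(s,a)$ satisfies

$$\hat A(\tau;V_k)\le q(a)+\ell(s,a)-v_k+o(1).$$

Together with (5), this yields the only property of the filter used in the induction:

$$a\in E,\quad\ell(s,a)<\zeta,\quad\liminf v_k\ge q(a)\quad\Longrightarrow\quad m_k(a)=0\text{ for all large }k.\tag{11}$$

Let $b$ maximize $q$ over $E$. Define $R_k(a)=\tilde Q_k(a)$ on $E$ and $R_k(a)=q(b)$ on $U$, and put $\bar R_k=\sum_a\pi_k(a)R_k(a)$. Replacing $(\tilde Q_k,\tilde V_k)$ by $(R_k,\bar R_k)$ changes (8) and (9) by $O(h_kp_k)$. By (10), we can absorb these changes into $\xi'_k$ and $\xi_k$, whose series still converge. We do so from now on.

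Set $\vartheta_k=\theta_k+\sum_{j\ge k}\xi_j$. Then $\vartheta_k-\theta_k\to0$, and

$$\vartheta_{k+1}(a)-\vartheta_k(a)=g_k(a)+m_k(a)-m_k\pi_k(a),\qquad g_k(a):=h_k\pi_k(a)(R_k(a)-\bar R_k).\tag{12}$$

These increments tend to zero. Also $\sum_ag_k(a)=0$ and $|g_k(a)|\le Ch_k\pi_k(a)$.

**Step 2: a change of variables.** Let $y_k(a)=e^{-\vartheta_k(a)}$. By the mean value theorem,

$$y_{k+1}(a)-y_k(a)=-\chi_k(a)e^{-\theta_k(a)}\big(\vartheta_{k+1}(a)-\vartheta_k(a)\big),$$

where $\chi_k(a)>0$ and $\chi_k(a)\to1$. Since $e^{-\theta_k(a)}\pi_k(a)=1/Z_k$ and $m_k(a)\ge0$,

$$y_{k+1}(a)-y_k(a)\le\frac{\chi_k(a)}{Z_k}\big[h_k(\bar R_k-R_k(a))+m_k\big],\tag{13}$$

with equality when $m_k(a)=0$.

Put $t_k=(h_k+m_k)/Z_k$. We claim that $\sum t_k=\infty$. Otherwise (13) bounds every $y_k(a)$ above, so all logits are bounded below. They sum to zero, so they are also bounded above. Then $Z_k$ is bounded, and $\sum t_k<\infty$ contradicts $\sum h_k=\infty$.

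**Step 3: elimination.** We show that $\pi_k(a)\to0$ for every $a\in E$ with $q(a)<q(b)$, treating these actions in increasing order of $q$.

Suppose this is known for the actions in $E$ of value strictly below $q(a)$. Then $\liminf\bar R_k\ge q(a)$, so Lemma 6 gives $\liminf v_k\ge q(a)$. Since $a$ is suboptimal, $\ell(s,a)\le\zeta_{\rm safe}<\zeta$. By (11), $m_k(a)=0$ for all large $k$.

Apply (13) with equality to $a$ and as an inequality to $b$. The increment of $2y_k(a)-y_k(b)$ is at least

$$\frac{h_k\big[(\bar R_k-R_k(a))+(R_k(b)-R_k(a))\big]+m_k}{Z_k}-o(t_k)\ \ge\ \big(\min\{q(b)-q(a),1\}-o(1)\big)t_k.$$

Since $\sum t_k=\infty$ and $y_k(b)>0$, we get $y_k(a)\to\infty$. Thus $\theta_k(a)\to-\infty$, and $\pi_k(a)\to0$ by (6).

It follows that $\bar R_k\to q(b)$, and Lemma 6 gives $v_k\to q(b)$.

**Step 4: every action is explored.** We show that $U=\emptyset$. Only case (b) needs an argument. There all actions have luck below $\zeta$, so Step 3 and (11) give $m_k(a)=0$ for all $a\in E$ and all large $k$. Consider only such $k$, and suppose that $U\neq\emptyset$.

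For $a\in E$, define

$$D_k(a)=\vartheta_k(a)-\frac1{|U|}\sum_{u\in U}\vartheta_k(u),\qquad\Phi_k=\sum_{a\in E}D_k(a)^+,$$

where $x^+=\max\{x,0\}$. The largest logit in $U$ is at least the average over $U$. Since $\vartheta_k-\theta_k\to0$, for large $k$ we have

$$\pi_k(a)\le2e^{D_k(a)}p_k.\tag{14}$$

By (12), the increment of $\sum_U\vartheta_k(u)$ is $\sum_Ug_k(u)+m_k(1-p_k)\ge-Ch_kp_k$. For $a\in E$, the increment of $\vartheta_k(a)$ is at most $g_k(a)$. Therefore

$$D_{k+1}(a)\le D_k(a)+g_k(a)+Ch_kp_k.$$

If $D_k(a)>1$, the right side is positive for large $k$. If $D_k(a)\le1$, then (14) gives $|g_k(a)|\le Ch_kp_k$. In either case, after enlarging $C$,

$$D_{k+1}(a)^+\le D_k(a)^++g_k(a)+Ch_kp_k.$$

Sum over $E$ and use $\sum_Eg_k=-\sum_Ug_k\le Ch_kp_k$. This gives $\Phi_{k+1}\le\Phi_k+Ch_kp_k$, so $\Phi_k$ is bounded by (10). Now (14) gives $1-p_k\le Cp_k$. Hence $p_k$ is bounded away from zero, which contradicts (10) and $\sum h_k=\infty$.

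**Conclusion.** We have shown that $E$ contains every action. Thus $q(b)=V^*(s)$, and Steps 1 and 3 prove the Claim.

Every state in the support of $d_0$ is trained, so all states are solved. Induction on height then gives $V^{\pi_k}\to V^*$. Finally, each of the finitely many paths satisfies

$$\lim_k\hat A(\tau;V_k)\le B(s_0,a_0)-V^*(s_0)\le\zeta_{\rm off}.$$

In case (b), every path therefore eventually fails the filter. ∎

### B.2 Proof of Corollary 3

Suppose $\sum_k\eta_kw_k(x)\pi_k(c|x)=\infty$. By the conditional Borel–Cantelli lemma, the student almost surely visits $(x,c)$ infinitely often. The strong law of large numbers then gives $\hat P_k(\cdot|x,c)\to P(\cdot|x,c)$.

Repeat the proof of case (b), adding to the Claim that this series diverges for every action at $s$ and at every state reachable from $s$. Step 4 supplies the addition at $s$ itself.

For a path beginning with $(s,a)$, where $a\in E$, the first term of $\bar A_k$ is $q(a)-v_k+o(1)$. Each later term tends to $(\gamma\lambda)^t(Q^*(s_t,a_t)-V^*(s_t))\le0$. Hence $\bar A_k\le q(a)-v_k+o(1)$, and the argument applies with $\ell$ replaced by zero. ∎

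## C. Sharpness of the Thresholds

### C.1 Proof of Theorem 2(a)

**Construction.** Among the suboptimal pairs with luck above $\zeta$, choose $(s,a)$ with $s$ of least height. Let $X$ consist of $s$ and all states reachable from it. Every suboptimal action at a state of $X\setminus\{s\}$ then has luck at most $\zeta$.

The teacher plays $a$ at $s$ and a maximizer of $B(x,\cdot)$ at every other state $x$. With some probability $p^*>0$, its episode is a path $\tau^*$ from $(s,a)$ with $G(\tau^*;V^*)=B(s,a)$.

Let $\Delta$ be the smallest positive value of $V^*(x)-Q^*(x,c)$, and put

$$\omega=\tfrac14\min\{\Delta,\ \ell(s,a)-\zeta\},\qquad\alpha_0=\frac{V^*(s)-Q^*(s,a)+2\omega}{p^*\omega}.$$

Define $V^\circ(s)=Q^*(s,a)$, and $V^\circ=V^*$ on the rest of $X$. Call a pair *forbidden* if it is $(s,c)$ with $c\ne a$, or a suboptimal pair at another state of $X$.

Start with $V_0=0$ and all forbidden logits equal to $-L'$. Choose the other logits so that each state's logits sum to zero. We will choose $L$ and then $L'$ so that, with probability at least $1-\delta$, no forbidden logit ever exceeds $-L$.

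**Noise.** Split each logit increment into its kickstarting term, the conditional mean of the remainder, and a martingale difference. This time the mean includes the teacher's episode. Put $\iota=\omega/(3H)$.

All martingale differences are bounded by $C\eta_k$, uniformly in $\theta_0$. By Doob's maximal inequality, there are $K$ and $k_0$, independent of $\theta_0$, such that both of the following hold with probability at least $1-\delta$:

- every partial sum of every logit martingale has size at most $K$;
- $|\sum_{k=i}^n\xi'_k|\le\iota$ at every state, for all $n\ge i\ge k_0$.

Work on this event.

**The critic.** By (6), we can choose $L$ so that forbidden logits at most $-L$ imply

$$\pi(a|s)\ge\tfrac12,\qquad\Big|\sum_c\pi(c|x)Q^*(x,c)-V^\circ(x)\Big|\le\iota\quad\text{for all }x\in X.$$

Suppose the forbidden logits are at most $-L$ through time $n$. We claim that there is a deterministic $k_1$, independent of $n$ and $L'$, such that

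$$|V_k-V^\circ|\le\omega\quad\text{and}\quad|\tilde V_k-V^\circ|\le\omega\quad\text{on }X,\qquad k_1\le k\le n.\tag{15}$$

Assume that both errors are at most $3(j-1)\iota$ at heights below $j$, from some deterministic time at least $k_0$. At a state $x\in X$ of height $j$, equation (7) gives $|\tilde Q_k-Q^*|\le3(j-1)\iota$. Hence $|\tilde V_k(x)-V^\circ(x)|\le(3j-2)\iota$.

The gains in (8) are at least $\kappa\eta_k\min d_0$. So Lemma 6 gives $|V_k(x)-V^\circ(x)|\le3j\iota$ from a later deterministic time. Induction on $j$ proves (15).

**The actor.** Consider a time at which (15) holds. Let $(x,c)$ be forbidden, with $x\ne s$. By (1), every teacher sample of this pair has

$$\hat A'\le\ell(x,c)-\Delta+2\omega<\zeta,$$

so it is rejected. Also $\tilde Q_k(x,c)-\tilde V_k(x)\le-\Delta+2\omega<0$. Retained samples of other actions only lower $\theta_k(x,c)$. Its mean increment is therefore nonpositive.

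At $s$, the path $\tau^*$ has $\hat A'\ge\ell(s,a)-2\omega\ge\zeta+2\omega$, and $\rho=\pi_k(a|s)\in[1/2,1]$. The sample is retained and is not clipped, so $c_k(s,a)$ has conditional mean at least $\alpha p^*\omega$. For $c\ne a$, the mean increment of $\theta_k(s,c)$ is then at most

$$\eta_k\pi_k(c|s)\big[V^*(s)-Q^*(s,a)+2\omega-\alpha p^*\omega\big]\le0.$$

Consequently, every forbidden logit at time $n+1$ is at most

$$-L'+K+C\sum_{k<k_1}\eta_k+\sum_k\eta_k\beta_k.$$

Choose $L'$ so that this is at most $-L$. By induction on $n$, the bound holds forever. Thus $\pi_k(a|s)\ge1/2$ for all $k$, which gives $V^{\pi_k}(s)\le V^*(s)-\Delta/2$. ∎

### C.2 Proof of Theorem 2(b)

If $\zeta<\zeta_{\rm safe}$, apply part (a). Otherwise some optimal pair $(s,a)$ has $\ell(s,a)>\zeta$. Define the teacher and $\tau^*$ for this pair as above. Almost surely, the teacher produces $\tau^*$ infinitely often. On the event $V_k\to V^*$, we have $\hat A(\tau^*;V_k)\to\ell(s,a)>\zeta$, so infinitely many samples are retained. ∎

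## D. Other Rules and Tasks with Cycles

### D.1 Proof of Proposition 4

Episodes start at $s$. There, *stop* ends the episode with reward $0$, and *enter* moves to $x$ with reward $0$. At $x$, one action ends with reward $1$ and the other with reward $-M$. The teacher enters and takes the reward $-M$. Choose $M>0$ with

$$\alpha\lambda(M+1)>1,\qquad\gamma\lambda(M+1)>\zeta.$$

Suppose $V^{\pi_k}(s)\to V^*(s)=\gamma$. Then the probabilities of both optimal actions tend to one. Lemma 6 gives $V_k(x)\to1$ and $V_k(s)\to\gamma$.

The teacher's estimates tend to $-\gamma\lambda(M+1)$ at $s$ and to $-(M+1)$ at $x$. Each of the three rules therefore eventually retains the sample at $s$. This sample is not clipped, because $\rho\to1$. By (9), apart from terms with a convergent sum, the increment of the logit of *stop* is

$$\eta_k\pi_k(\text{stop}|s)\big[-\gamma+\alpha\gamma\lambda(M+1)+o(1)\big],$$

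which is eventually positive. So this logit is bounded below. The two logits at $s$ sum to zero, so $\pi_k(\text{stop}|s)$ cannot tend to zero. This is a contradiction. ∎

### D.2 Proof of Proposition 5

(a) Let $\phi(z)=z\mathbf 1\{z\ge\zeta\}$, $F=\max_{s,a}f(s,a)$ and $c=\gamma\lambda+\bar\sigma/\zeta<1$.

Suppose $A^\pi(s,a)\le0$. Then $\hat A'\le\bar\sigma+\gamma\lambda\hat A'_1$, where $\hat A'_1$ is the estimate at the teacher's next step, or zero on termination. If $\hat A'\ge\zeta$, this forces $\hat A'_1>\zeta$ and hence $\hat A'\le c\hat A'_1$. Thus $\phi(\hat A')\le c\phi(\hat A'_1)$, and taking expectations gives

$$A^\pi(s,a)\le0\ \Longrightarrow\ f(s,a)\le cF.\tag{16}$$

Suppose $F>0$ is attained at $(s,b)$. By (16), $A^\pi(s,b)>0$. Some action $a$ played at $s$ has $A^\pi(s,a)\le0$, and (16) then gives $\Gamma(s,a)<\Gamma(s,b)$. So every equilibrium has $F=0$. It is therefore greedy for its own advantage function, and hence optimal.

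Conversely, at an optimal policy (16) gives $F\le cF$. So $F=0$, and the policy is an equilibrium.

(b) The action *wait* pays $0$ and returns to the same state. The action *go* pays $1$ and terminates. Let the teacher go with a small probability $m$, and the student with probability $z\le2(1+\epsilon)m$. The expected visit counts are $d^\mu=1/m$ and $d^\pi=1/z$. The student's value is $V=z/(1-\gamma+\gamma z)=O(m)$.

A sample of *go* has estimate $1-V$. A sample of *wait* has a smaller estimate, which equals $\gamma\lambda(1-V)-(1-\gamma)V$ with probability at least $m$. For small $m$, it follows that

$$f(\text{go})\ge f(\text{wait})\ge m\gamma\lambda/2,$$

and *wait* is never clipped.

For $z<(1+\epsilon)m$, we therefore have $\Gamma(\text{go})>\Gamma(\text{wait})$. For $z>(1+\epsilon)m$, the action *go* is clipped, and

$$\Gamma(\text{go})-\Gamma(\text{wait})\le\frac1m-\frac{\alpha\gamma\lambda}{2}.$$

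This is negative for large $\alpha$. The mean update then points toward $z=(1+\epsilon)m$ from both sides, and that policy has value $O(m)$. ∎
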